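\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CV}{\mathsf{C}}

\title{Robust Policy Evaluation in Large State Spaces\\
Takes Quasi-Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a fixed policy in a Markov decision process (MDP) can be estimated
by averaging rollouts. The cost is polynomial in the horizon and the inverse
accuracy, and does not depend on the number of states. No such method is known
for robust MDPs. We prove that none exists, and determine the true cost.
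Consider a $\gamma$-discounted robust MDP with a fail state and total variation
(TV) uncertainty level $\sigma$. Its values lie in $[0,B]$, where
$B=1/(1-\gamma+\gamma\sigma)$. Put $\rho=\gamma\sigma B$. The number $N^\star$
of simulator calls needed to estimate one value to accuracy $\varepsilon B$, in
the worst case over all state spaces, satisfies
\[
\log N^\star\asymp\log B+\kappa\log\frac1\varepsilon,\qquad
\kappa=\max\Big\{2,\ \frac{\log(1/\sigma)}{\log(2/\rho)}\Big\}.
\]
For $\sigma\ge1-\gamma$, this is
$N^\star=(1/\sigma)^{\Theta(\log(1/\varepsilon))}$. As $\rho\to0$, our upper and
lower bounds identify the exponent of $1/\varepsilon$ as $(1+o(1))\kappa$. The
upper bound replaces a previous one that is exponential in the horizon. The
superpolynomial lower bound extends to $\chi^2$, KL and Hellinger uncertainty
sets and to iterated conditional value-at-risk.
\end{abstract}

\section{Introduction}

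Monte Carlo policy evaluation is the simplest tool in reinforcement learning (RL)
that works in an arbitrary state space. One runs the policy, records the return,
and averages. No model is stored and no function class is assumed. Rollout
algorithms, policy search and policy gradient methods all depend on this step
being cheap.

Robust MDPs \citep{iyengar,nilim} judge a policy by its worst-case value over a
set of transition kernels near the one that can be simulated. \citet{shi} asked
whether this protection has a statistical price. For TV uncertainty sets in the
tabular setting, they showed that it has none: the robust problem needs no more
samples than the standard one. Their bounds grow linearly with the number of
states. For state spaces too large to visit, the question has remained open. The
only guarantee we know that requires no structural assumptions is exponential in
the horizon \citep{shazman}, and we know of no lower bound for policy evaluation
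beyond that for ordinary Monte Carlo.

\subsection{Challenges}

A standard value is an expectation along one trajectory. A robust value is not.
At every state, the TV adversary deletes the most valuable $\sigma$-fraction of
the successors and sends that mass to a worst state. To tell whether a given
successor is deleted, one must compare it with about $1/\sigma$ siblings, and each
comparison involves robust values. Doing this at every step builds a tree whose
size is exponential in the horizon.

On the other hand, the adversary intervenes only once in $1/\sigma$ steps. It
also never raises the probability of a trajectory that avoids the worst state, so
one cannot prove hardness by hiding a rare trajectory. This leaves the following
question.
\begin{quote}
Can the robust value of a fixed policy be estimated from a number of simulator
calls that is polynomial in $1/(1-\gamma)$, $1/\sigma$ and $1/\varepsilon$, and
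independent of the state space?
\end{quote}

\subsection{Contributions}

The answer is no, and we give matching bounds. Throughout, $\gamma\in[1/2,1)$,
$\sigma\in(0,1/4]$, and
\begin{equation}\label{eq:params}
\beta=\gamma(1-\sigma),\quad B=\frac1{1-\beta},\quad \rho=\gamma\sigma B,\quad
L=\log\frac2\rho,\quad \kappa=\max\Big\{2,\frac{\log(1/\sigma)}{L}\Big\}.
\end{equation}
Here $B$ is both the range of the robust values and the effective horizon. The
number $\rho\in(0,1)$ is the probability that the adversary ends a trajectory
before discounting does. The target accuracy is $\varepsilon B$.

\begin{itemize}
\item We prove that every algorithm needs at least $\frac14\sigma^{-R}$ calls,
where $R=\lfloor\log(1/(3\varepsilon))/\log(100/\rho)\rfloor$. The adversary can
erase hidden jumps that occur at a steady rate, but not jumps that occur in bursts
with the same average rate. Telling these cases apart takes about $1/\sigma$
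observations, each of which is a smaller instance of the same problem.
\item We give an algorithm that makes $B(2/\varepsilon)^{O(\kappa)}$ calls. The two
bounds determine the logarithm of the sample complexity up to a universal
constant, for all $\gamma$ and $\sigma$. As $\rho\to0$, they also determine the
leading constant in the exponent of $1/\varepsilon$.
\item We extend the superpolynomial lower bound to $f$-divergence balls and to
iterated conditional value-at-risk (CVaR).
\end{itemize}

\subsection{Related Works}

Table~\ref{tab} compares the available bounds. In the tabular TV setting,
\citet{shi} gave minimax rates for model-based methods, and \citet{jiao} gave a
model-free method that resamples next states by thresholding their values. Large
state spaces are usually handled by function approximation
\citep{tamar,panaganti}, which requires assumptions on a function class. The work
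closest to ours is the robust sparse sampling algorithm of \citet{shazman}, which
extends that of \citet{kearns} to TV uncertainty with a fail state. It solves the
control problem, where exponential dependence on the horizon is unavoidable
\citep{kearns}. Its cost remains exponential with a single action, where that
lower bound does not apply.

A second line of work concerns nested expectations. Multilevel Monte Carlo
\citep{giles} has been applied to CVaR \citep{gileshaji} and to repeatedly nested
expectations \citep{syed}, with constants exponential in the depth. The recursive
organization of our estimator follows multilevel Picard methods
\citep{hutzenthaler}, which \citet{beck} applied to Bellman equations.
\citet{chen} solved optimal stopping in time polynomial in the horizon at each
fixed accuracy. \citet{braverman} proved query lower bounds for compound options
that grow with the number of layers. Our lower bound is also layered, but it has
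only the fixed robust Bellman operator to work with.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Source & value & state space & simulator calls\\
\midrule
rollouts & standard & arbitrary & $O(H^3)$\\
\citet{shi} & TV-robust & $S$ states & $\widetilde O(SH^3)$\\
\citet{jiao} & TV-robust & $S$ states & $\widetilde O(SH^4)$\\
\citet{shazman} & TV-robust & arbitrary & $\exp(\widetilde O(H))$\\
\textbf{this work} (upper and lower) & TV-robust & arbitrary & $H^{\Theta(\log H)}$\\
\bottomrule
\end{tabular}
\caption{Bounds for $\sigma=1-\gamma=1/H$ at constant absolute accuracy. The cited
bounds were proved for control and are shown for a constant number of actions.}
\label{tab}
\end{table}

\paragraph{Notation and paper organization.}
Logarithms are natural. The letters $c$ and $C$ denote positive universal
constants, and $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only such
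constants. We write $G\sim\mathrm{Geom}(x)$ if $\Prob(G=t)=(1-x)x^t$ for $t\ge0$.
Section~\ref{sec:form} states the problem, Section~\ref{sec:alg} gives the
algorithm, and Section~\ref{sec:main} gives the results. Section~\ref{sec:analysis}
derives them from three lemmas, which are proved in the appendix.
Section~\ref{sec:disc} concludes.

\section{Problem formulation}\label{sec:form}

\paragraph{Robust value of a policy.}
Fixing a deterministic policy turns an MDP into a Markov reward process with a
state space $\mathcal S$, a nominal kernel $P$ and a reward
$r:\mathcal S\to[0,1]$. We take $\mathcal S$ finite but of arbitrary size, and
write $P_s=P(\cdot\mid s)$. The robust value $V$ is the unique solution of
\begin{equation}\label{eq:bellman}
V(s)=r(s)+\gamma\inf_{Q\in\mathcal U(P_s)}\E_{X'\sim Q}V(X'),\qquad
\mathcal U(P_s)=\big\{Q:\tfrac12\|Q-P_s\|_1\le\sigma\big\}.
\end{equation}
As in \citet{panaganti} and \citet{shazman}, we assume a fail state $\bot$ that is
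absorbing and has reward zero, so that $V(\bot)=0$. Some such assumption is needed,
because $V$ depends on $\min_sV(s)$, which a search of bounded size cannot find.
Remark~\ref{rem:fail} shows that differences of values do not depend on it.

\paragraph{Sampling mechanism.}
A call to the simulator names a state $s$. It returns $r(s)$ and an independent
draw from $P_s$. Our algorithm names only states that it has already seen. Our
lower bounds allow any state to be named.

\paragraph{Goal.}
Given a state $s_0$, we want $\widehat V$ with
$|\widehat V-V(s_0)|\le\varepsilon B$. Let
$N^\star=N^\star(\gamma,\sigma,\varepsilon)$ be the least $N$ such that some
adaptive randomized algorithm, making at most $N$ calls, achieves this with
probability at least $2/3$ on every instance.

\section{Algorithm}\label{sec:alg}

\subsection{An ideal rollout identity}

For a bounded random variable $Y$ and $q\in(0,1]$, the upper tail mean is
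\begin{equation}\label{eq:cvar}
\CV_q(Y)=\max_{0\le W\le1,\ \E W=q}\frac{\E[WY]}{q}
=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac{\E(Y-\alpha)_+}{q}\Big\}.
\end{equation}
The minimum is attained at every $\alpha$ with
$\Prob(Y>\alpha)\le q\le\Prob(Y\ge\alpha)$ \citep{rockafellar}. Note that
$\CV_1=\E$. By the first expression, $\CV_q$ is monotone and positively
homogeneous, and
\begin{equation}\label{eq:lip}
|Y-Y'|\le a+Z,\quad Z\ge0\qquad\Longrightarrow\qquad
|\CV_q(Y)-\CV_q(Y')|\le a+\E Z/q .
\end{equation}
The following description of the worst-case kernel is known; see \citet{iyengar},
and \citet[Lemma~1]{jiao} for its threshold form.

\begin{lem}\label{lem:tv}
If $u\ge0$ and $u(\bot)=0$, then
$\inf_{Q\in\mathcal U(P_s)}\E_Qu=Pu(s)-\sigma\CV_\sigma(u(X'))$, where
$X'\sim P_s$.
\end{lem}
\begin{proof}
For $Q\in\mathcal U(P_s)$, write $\min\{Q,P_s\}=(1-W)P_s$. Then $0\le W\le1$ and
$\E W\le\sigma$, so $\E_Qu\ge Pu(s)-\E[Wu]\ge Pu(s)-\sigma\CV_\sigma(u(X'))$.
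Equality holds for $Q=(1-W)P_s+\sigma\delta_\bot$, with $W$ optimal in
\eqref{eq:cvar}.
\end{proof}

Define the deviation
\[
Du(s)=\CV_\sigma(u(X'))-\CV_1(u(X')),\qquad X'\sim P_s .
\]
It lies in $[0,1]$ whenever $u$ does. By Lemma~\ref{lem:tv}, $v=V/B$ is the fixed
point of
\[
\mathcal Tu=(1-\beta)r+\beta Pu-\gamma\sigma Du .
\]
The last two terms together equal $\gamma\min_W\E[(1-W)u(X')]$, with
$0\le W\le1$ and $\E W=\sigma$. Hence $\mathcal T$ is a $\beta$-contraction in the
supremum norm and preserves $[0,1]$. The iterates $v_h=\mathcal T^h0$ satisfy
$\|v_h-v\|_\infty\le\beta^h$.

Fix a damping factor $\theta\in(0,1]$, and put $w_h=\theta^hv_h\in[0,1]$. Let
$(X_t)$ be the nominal chain started at $s$. Unrolling $\mathcal T$ gives
\[
v_h(s)=\sum_{t<h}\beta^t\,\E\big[(1-\beta)r(X_t)-\gamma\sigma Dv_{h-1-t}(X_t)\big].
\]
Multiply by $\theta^h$, and use the homogeneity of $D$ and $w_0=0$. This yields
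\begin{equation}\label{eq:rollout}
w_h(s)=\theta^h\,\E\big[\ind\{G<h\}\,r(X_G)\big]
-\rho_\theta\,\E\big[Dw_{(h-1-G')_+}(X_{G'})\big],\qquad
\rho_\theta=\frac{\theta\gamma\sigma}{1-\theta\beta},
\end{equation}
where $G\sim\mathrm{Geom}(\beta)$ and $G'\sim\mathrm{Geom}(\theta\beta)$ are
independent of the chain. The first term is an ordinary rollout. The second
requires branching at only one random time. When $\rho_\theta$ is small, it also
requires values only at a coarser accuracy.

\subsection{Proposed algorithm}

\paragraph{Tail means of a function that is expensive to evaluate.}
An \emph{evaluator} for a function $\phi$ with values in $[0,1]$ is a randomized
procedure that, given $x$ and $\eta\in(0,1)$, returns a number within $\eta$ of
$\phi(x)$ with probability at least $3/4$. Every run below uses fresh randomness.
The first subroutine makes few accurate evaluations and many coarse ones. It needs
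no assumption on atoms or densities near the quantile.

\begin{alg}[\textsc{TailMean}]\label{alg:tail}
The input is a level $q$, an accuracy $\delta$, a sampler for $X$ and an evaluator
for $\phi$. If $\delta\ge1$, return $0$. Otherwise set
$J=\lceil\log_2(8/\delta)\rceil$ and
\[
\delta_j=2^{-j},\qquad
m_j=2\Big\lceil4\log\frac{4^{J-j+1}}q\Big\rceil+1,\qquad
n_j=\Big\lceil\frac{2^{14}\,4^{J-j}(J-j+1)^4}{q}\Big\rceil .
\]
A \emph{ladder} $(Y_0,Y_1,\dots)$ is generated by drawing $X$, setting $Y_0=0$, and
continuing to the required height as follows. Let $U_j$ be the median of $m_j$
evaluations of $\phi(X)$ at accuracy $\delta_j/2$. Let $Y_j$ be the projection of
$U_j-\delta_j/2$ onto $[Y_{j-1},Y_{j-1}+\delta_j]$.
\begin{enumerate}
\item If $q\ge1/4$, set $\alpha_0=0$. Otherwise generate $n_J$ ladders of height
$J$, and let $\alpha_0$ be the $\lceil2qn_J\rceil$-th largest of their values $Y_J$.
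\item For each $j=1,\dots,J$, generate $n_j$ new ladders
$Y^{j,1},\dots,Y^{j,n_j}$ of height $j$.
\item Return $\min_{\alpha\ge\alpha_0}\widehat g(\alpha)$, where
\[
\widehat g(\alpha)=\alpha+\sum_{j=1}^J\frac1{qn_j}\sum_{a=1}^{n_j}
\big[(Y^{j,a}_j-\alpha)_+-(Y^{j,a}_{j-1}-\alpha)_+\big].
\]
\end{enumerate}
\end{alg}

The function $\widehat g$ is piecewise linear, so step 3 reduces to sorting.

\paragraph{Robust Monte Carlo evaluation.}
The main procedure implements \eqref{eq:rollout}.

\begin{alg}[\textsc{Value}$(s,h,\delta)$]\label{alg:value}
If $h=0$, return $0$. Otherwise:
\begin{enumerate}
\item Let $\widehat a$ be the average of $\lceil16/\delta^2\rceil$ draws of
$\ind\{G<h\}r(X_G)$.
\item Let $\widehat d$ be the output of \textsc{TailMean} with level $1$, accuracy
$\delta/(2\rho_\theta)$, and the sampler $(X_{G'},(h-1-G')_+)$. Its evaluator, on
input $(x,h')$ and $\eta$, estimates $Dw_{h'}(x)$ as the difference of two runs of
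\textsc{TailMean}, with levels $\sigma$ and $1$. Both runs use accuracy $\eta/2$,
the sampler $P_x$, and the evaluator \textsc{Value}$(\cdot,h',\cdot)$.
\item Return $\theta^h\widehat a-\rho_\theta\widehat d$.
\end{enumerate}
\end{alg}

The recursion terminates because $h'<h$. Let $\rho_0$ be the small universal
constant fixed in Section~\ref{sec:upper}. We choose
\begin{equation}\label{eq:final}
\theta=\min\Big\{1,\frac1{\beta+\gamma\sigma/\rho_0}\Big\},\quad
h=\Big\lceil B\log\frac2\varepsilon\Big\rceil,\quad
\widehat V=B\theta^{-h}\,\textsc{Value}\Big(s_0,h,\frac{\varepsilon\theta^h}2\Big).
\end{equation}
This choice of $\theta$ gives $\rho_\theta=\min\{\rho,\rho_0\}$.

\begin{rem}[no fail state]\label{rem:fail}
Suppose that the chain has no fail state, and let $V_\bot$ be its robust value after
an unreachable one is added. The proof of Lemma~\ref{lem:tv} applies to $V-\min V$
with a minimizing state in place of $\bot$. Substitution in \eqref{eq:bellman} then
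gives $V=V_\bot+\frac{\gamma\sigma}{1-\gamma}\min_{s\in\mathcal S}V_\bot(s)$. So the
algorithm estimates differences $V(s)-V(s')$ in every chain.
\end{rem}

\section{Main results}\label{sec:main}

\subsection{Main results: sample complexity under TV uncertainty}

\begin{thm}[upper bound]\label{thm:upper}
For every $\varepsilon\in(0,1)$, the estimate \eqref{eq:final} satisfies
$|\widehat V-V(s_0)|\le\varepsilon B$ with probability at least $7/8$. Both its
expected number of calls and $N^\star$ are at most
\[
CB\Big(\frac2\varepsilon\Big)^{\kappa\,(1+C\log(2+L)/L)} .
\]
\end{thm}

\begin{thm}[lower bound]\label{thm:lower}
For every $\varepsilon\in(0,1/20]$,
\[
N^\star\ge\max\Big\{\frac{\sigma^{-R}}4,\ \frac c{\varepsilon^2},\ \frac B2\Big\},
\qquad R=\Big\lfloor\frac{\log(1/(3\varepsilon))}{\log(100/\rho)}\Big\rfloor .
\]
\end{thm}

\begin{cor}\label{cor:tight}
There is a universal $\varepsilon_0>0$ such that, for all $\gamma$, $\sigma$ and
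$\varepsilon\le\varepsilon_0$,
\[
\log N^\star\asymp\log B+\kappa\log(1/\varepsilon).
\]
Moreover, as $\varepsilon\to0$, every limit point of
$\log N^\star/\log(1/\varepsilon)$ lies between $\kappa/(1+4/L)$ and
$\kappa(1+C\log(2+L)/L)$.
\end{cor}

\paragraph{Sample complexity.}
If $\sigma\ge1-\gamma$, then $\rho\ge1/3$ and $B\le2/\sigma$, so
$N^\star=(1/\sigma)^{\Theta(\log(1/\varepsilon))}$. For each fixed $\varepsilon$
this is polynomial in $1/\sigma$, but the degree is unbounded. Taking
$\sigma=1-\gamma=1/H$ and $\varepsilon\asymp1/H$ gives the last row of
Table~\ref{tab}.

\paragraph{Small uncertainty levels.}
Let $\sigma=(1-\gamma)^a$ for a fixed $a>1$, and let $\gamma\to1$. Then $\rho\to0$,
and the optimal exponent of $1/\varepsilon$ tends to
\[
\max\Big\{2,\ \frac a{a-1}\Big\}.
\]
The limit equals the Monte Carlo exponent exactly when $a\ge2$. It diverges as
$a\downarrow1$.

\paragraph{Comparison with the tabular setting.}
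At $\sigma=1-\gamma$, the robust and standard tabular problems have the same minimax
rate up to logarithmic factors \citep{shi}. Without a bound on the number of states,
the two evaluation problems are separated superpolynomially. A tabular method
computes each value once and reuses it, which is impossible when states do not
recur.

\subsection{Extension: other uncertainty sets}

Let $f:[0,\infty)\to[0,\infty)$ be convex, with $f(1)=0<f(1/2)$. This covers the
$\chi^2$, KL and squared Hellinger divergences. Replace $\mathcal U(P_s)$ in
\eqref{eq:bellman} by one of
\[
\big\{Q\ll P_s:\ \E_{P_s}f(dQ/dP_s)\le\sigma\big\}
\qquad\text{or}\qquad\big\{Q:\ Q\le P_s/(1-\sigma)\big\}.
\]
The second set defines iterated CVaR. Values now lie in $[0,1/(1-\gamma)]$, and no
fail state is involved.

\begin{thm}\label{thm:f}
For each of these families there is a constant $c_f>0$ with the following property.
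If $1-\gamma\le\sigma\le c_f$ and $\varepsilon\le c_f$, then estimating $V(s_0)$ to
accuracy $\varepsilon/(1-\gamma)$ with probability $2/3$ requires
$(1/\sigma)^{c_f\log(1/\varepsilon)}$ calls in the worst case.
\end{thm}

Corollary~\ref{cor:tight} and Theorem~\ref{thm:f} are proved in
Appendices~\ref{app:cor} and~\ref{app:f}.

\section{Analysis}\label{sec:analysis}

\subsection{The hard instances}\label{sec:hard}

The construction has a number of levels $R$, a length $n$, a rate $\nu$, and a burst
factor $\lambda\ge2$ with $\lambda\nu<1$. We first describe a chain on
\emph{classes}.

Every level $k=0,\dots,R$ has two \emph{gates}, $\mathsf G^k_0$ and $\mathsf G^k_1$.
The subscript is the \emph{bit} of the gate. The gate $\mathsf G^0_b$ is absorbing
and has reward $b$. All other rewards are zero.

Every level $k\ge1$ also has a \emph{corridor} with positions $t=1,\dots,n$. Each
position has four classes, with the following jump probabilities.
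\begin{center}
\begin{tabular}{lcccc}
\toprule
class & $\mathsf S$ (steady) & $\mathsf A$ (active) & $\mathsf I$ (idle) & $\mathsf J$ (jumped)\\
jump probability & $\nu$ & $\lambda\nu$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{burst draw} is $\mathsf A$ with probability $1/\lambda$ and $\mathsf I$
otherwise. The transitions are as follows.
\begin{itemize}
\item The gate $\mathsf G^k_0$ moves to $\mathsf S$ at position $1$. The gate
$\mathsf G^k_1$ moves to a burst draw at position $1$.
\item From position $t<n$, the chain moves to position $t+1$. If it jumps, the new
class is $\mathsf J$. Otherwise $\mathsf S$ moves to $\mathsf S$, while $\mathsf A$
and $\mathsf I$ move to a fresh burst draw.
\item From position $n$, the chain moves to $\mathsf G^{k-1}_1$ if it jumps, and to
$\mathsf G^{k-1}_0$ otherwise.
\end{itemize}
Along a single trajectory, the first jump occurs at rate $\nu$ for either bit.

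The actual chain has $M$ copies of each class, together with an unreachable fail
state. A transition draws the next class and then a uniform copy of it. The names of
the copies are permuted uniformly at random, across all classes. Instance $b$ starts
at a copy of $\mathsf G^R_b$. Robust values depend only on the class.

\subsection{Key lemmas}

The first lemma analyzes Algorithm~\ref{alg:tail}. Cost means the expected number of
simulator calls. Put $\omega(q)=q^{-1}\log(e/q)$.

\begin{lem}\label{lem:tail}
\textsc{TailMean} returns $\CV_q(\phi(X))$ to within $\delta$ with probability at
least $15/16$. Let $p>2$. Suppose that drawing $X$ costs at most $K$, and that an
evaluation at any point with accuracy $\eta$ costs at most $K\eta^{-p}$. Then
\textsc{TailMean} costs at most
\[
A_p\,\omega(q)\,K\,(32/\delta)^p,\qquad A_p=C_0/\min\{1,p-2\}^6,
\]
where $C_0\ge1$ is a universal constant.
\end{lem}

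The next two lemmas concern the hard instances. Each level multiplies the gap in
value by at least $\rho/100$, but multiplies the cost of finding the bit by
$1/\sigma$.

\begin{lem}\label{lem:gap}
Under TV uncertainty, take $\nu=\sigma$, $\lambda=2$ and $n=\lceil B/6\rceil$. Then
$V(\mathsf G^R_1)-V(\mathsf G^R_0)\ge B(\rho/100)^R$.
\end{lem}

\begin{lem}\label{lem:info}
Let an algorithm make at most $N$ calls, and let $M=300N^2$. The laws of its output
on instances $0$ and $1$ differ in total variation by at most
$\frac1{25}+N\big((\lambda-1)\nu\big)^R$.
\end{lem}

These lemmas are proved in Appendices~\ref{app:tail}, \ref{app:gap}
and~\ref{app:info}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\paragraph{Step 1: correctness.}
We show by induction on $h$ that \textsc{Value}$(s,h,\delta)$ is within $\delta$ of
$w_h(s)$ with probability at least $7/8$. The case $h=0$ is exact.

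For $h'<h$, the hypothesis makes \textsc{Value}$(\cdot,h',\cdot)$ an evaluator for
$w_{h'}$. By Lemma~\ref{lem:tail}, the two inner runs in step 2 then form an
evaluator for $Dw_{h'}$, with failure probability at most $1/8$. By the same lemma,
$\rho_\theta\widehat d$ has error at most $\delta/2$ with probability at least
$15/16$. By Chebyshev's inequality, so does $\theta^h\widehat a$. Identity
\eqref{eq:rollout} completes the induction.

With the choices \eqref{eq:final}, $\widehat V/B$ is therefore within
$\varepsilon/2$ of $v_h(s_0)$ with probability at least $7/8$. Also
$\|v_h-v\|_\infty\le e^{-h/B}\le\varepsilon/2$.

\paragraph{Step 2: the cost recursion.}
Suppose that $p>2$ satisfies
\begin{equation}\label{eq:pcond}
4A_p^2\,\omega(\sigma)\,(2^{12}\rho_\theta)^p\le1 .
\end{equation}
Put $K=34B$. We show by induction on $h$ that \textsc{Value}$(s,h,\delta)$ costs at
most $K\delta^{-p}$ for all $s$ and $\delta\in(0,1)$.

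A rollout costs at most $B$, so step 1 costs at most
$17B\delta^{-2}\le K\delta^{-p}/2$. By Lemma~\ref{lem:tail}, an evaluation of
$Dw_{h'}$ at accuracy $\eta$ costs at most $K'\eta^{-p}$, where
$K'=2A_p\omega(\sigma)64^pK\ge B$. By the same lemma, step 2 costs at most
\[
A_pK'(64\rho_\theta/\delta)^p
=2A_p^2\,\omega(\sigma)(2^{12}\rho_\theta)^p\,K\delta^{-p}\le K\delta^{-p}/2 .
\]

\paragraph{Step 3: choosing the exponent.}
Set $\Lambda_0=\max\{18,2C_0\}$ and $\rho_0=e^{-\Lambda_0}$. Let
\[
\Lambda=\log\frac1{\rho_\theta}\ge\Lambda_0,\qquad
\kappa'=\max\Big\{2,\frac{\log(1/\sigma)}\Lambda\Big\},\qquad
p=\kappa'\Big(1+\frac{40\log\Lambda}\Lambda\Big).
\]
Then $p-2\ge1/\Lambda$, so $\log(4A_p^2)\le14\log\Lambda\le7\kappa'\log\Lambda$.
Also $\log\omega(\sigma)\le\kappa'\Lambda+\log(1+\kappa'\Lambda)
\le\kappa'(\Lambda+\log\Lambda)$. On the other hand,
\[
p\log\frac1{2^{12}\rho_\theta}\ge p(\Lambda-9)
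\ge\kappa'(\Lambda-9+20\log\Lambda)\ge\kappa'(\Lambda+8\log\Lambda).
\]
Hence \eqref{eq:pcond} holds. The total cost is at most
$34B(2\theta^{-h}/\varepsilon)^p$.

\paragraph{Step 4: combining the bounds.}
If $\rho\le\rho_0$, then $\theta=1$, $\Lambda=L-\log2$ and
$\kappa'\le\kappa L/\Lambda$. Thus $p\le\kappa(1+C\log(2+L)/L)$, as required.

If $\rho>\rho_0$, then $\Lambda=\Lambda_0$ and $L\le2\Lambda_0$, so
$p\le8\kappa'\le16\kappa$. Since $1/\theta\le1+\gamma\sigma/\rho_0$ and
$\gamma\sigma B\le1$,
\[
\theta^{-h}\le\exp(\gamma\sigma h/\rho_0)\le(2e/\varepsilon)^{1/\rho_0}.
\]
The cost is therefore at most $34B(2/\varepsilon)^{C\kappa}$. This has the stated
form, because $\log(2+L)/L$ is bounded below by a positive constant when
$L\le2\Lambda_0$.

Finally, stop the algorithm once it has made eight times this many calls. By
Markov's inequality it still succeeds with probability at least $3/4$, which bounds
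$N^\star$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: the main term.}
For $R=0$, the first bound follows from the third. Let $R\ge1$, and use the
instances of Lemma~\ref{lem:gap}. Their values differ by at least
$B(\rho/100)^R\ge3\varepsilon B$. An estimate with error at most $\varepsilon B$
therefore identifies $b$, so the two output laws of a correct algorithm differ by at
least $1/3$. Lemma~\ref{lem:info} gives $\frac13\le\frac1{25}+N\sigma^R$. Hence
$N\ge\sigma^{-R}/4$.

\paragraph{Step 2: the Monte Carlo terms.}
Let $s_0$ have reward zero. Let it move to an absorbing state of reward $1$ with
probability $x\ge\sigma$, and to $\bot$ otherwise. Then $V(s_0)=\gamma(x-\sigma)B$.
A correct algorithm distinguishes $x=\frac12$ from $x=\frac12+5\varepsilon$. Each
call contributes $O(\varepsilon^2)$ to the KL divergence between the transcripts, so
Pinsker's inequality gives $N\ge c/\varepsilon^2$.

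Next let $\ell=\lfloor B/2\rfloor$, and take two disjoint paths of classes. Path $b$
consists of $\ell$ classes of reward zero, followed by an absorbing class of reward
$b$. The values at the two starting classes are $0$ and $\beta^\ell B\ge B/2$. Add
copies and random names as in Section~\ref{sec:hard}. In the tree experiment of
Appendix~\ref{app:info}, Step~1, $\ell$ calls reveal nothing about which path
contains $s_0$. With at most $\ell$ calls the output laws thus differ by at most
$1/25$, and $N^\star\ge\ell+1\ge B/2$. \qed

\section{Discussions}\label{sec:disc}

TV robustness is statistically free in the tabular setting, but it makes Monte Carlo
policy evaluation superpolynomially more expensive. The cost is quasi-polynomial
when $\sigma\ge1-\gamma$. The exponent returns to its Monte Carlo value only when
$\sigma$ falls to about $(1-\gamma)^2$. Any polynomial method for large robust MDPs
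must therefore use more than a simulator, even when the policy is fixed. Suitable
features are one possible source of such information.

Two questions remain. When $\rho$ is a constant, our bounds match only up to a large
constant factor in the exponent, and we do not claim that the algorithm is practical
there. For the uncertainty sets of Theorem~\ref{thm:f}, we prove only a lower bound.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

The case $\delta\ge1$ is trivial. Otherwise $\delta/16<\delta_J\le\delta/8$. Write
$i=J-j$ throughout.

\paragraph{Bias of a ladder.}
The intervals $I_j=[Y_j,Y_j+\delta_j]$ are always nested, and $I_0=[0,1]$. Say that
step $j$ fails if $|U_j-\phi(X)|>\delta_j/2$. By Hoeffding's inequality, this has
probability at most $e^{-m_j/8}\le q4^{-i-1}$.

Suppose that $\phi(X)\in I_{j-1}$ and that step $j$ does not fail. Then
$U_j-\delta_j/2$ lies in $[\phi(X)-\delta_j,\phi(X)]$. This interval meets
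$[Y_{j-1},Y_{j-1}+\delta_j]$, so it also contains the projection $Y_j$. Hence
$\phi(X)\in I_j$. If the first failure occurs at step $j$, then both $\phi(X)$ and
$Y_J$ lie in $I_{j-1}$. It follows that
\[
|\phi(X)-Y_J|\le\delta_J+Z,\qquad Z=\sum_j2\delta_j\ind\{\text{step $j$ fails}\},
\qquad\E Z\le\sum_{i\ge0}2^{i+1}\delta_J\,q4^{-i-1}=q\delta_J .
\]
By \eqref{eq:lip}, $|\CV_q(\phi(X))-\CV_q(Y_J)|\le2\delta_J$.

\paragraph{The threshold $\alpha_0$.}
Let $g(\alpha)=\alpha+\E(Y_J-\alpha)_+/q$. We claim that, with probability at least
$1-2^{-13}$,
\begin{equation}\label{eq:floor}
\Prob(Y_J>\alpha_0\mid\alpha_0)\le4q\qquad\text{and}\qquad
\min_{\alpha\ge\alpha_0}g(\alpha)=\CV_q(Y_J),
\end{equation}
where $Y_J$ comes from a new ladder. For $q\ge1/4$ this holds because $\alpha_0=0$
and $Y_J\ge0$.

Otherwise, for $x\in\{q,4q\}$ choose $a_x$ with
$\Prob(Y_J>a_x)\le x\le\Prob(Y_J\ge a_x)$. Among the $n_J$ values in step 1, the
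number exceeding $a_q$ is binomial with mean at most $qn_J$. The number that are at
least $a_{4q}$ is binomial with mean at least $4qn_J$. By Chebyshev's inequality,
the first is below $2qn_J$ and the second is at least $2qn_J$, except with
probability $2/(qn_J)\le2^{-13}$. In that case $a_{4q}\le\alpha_0\le a_q$. Since
$a_q$ minimizes $g$, this proves \eqref{eq:floor}.

\paragraph{Uniform deviation.}
Condition on a value of $\alpha_0$ that satisfies \eqref{eq:floor}. Since
$Y_0=0\le\alpha_0$, telescoping gives $\E\widehat g(\alpha)=g(\alpha)$ for all
$\alpha\ge\alpha_0$. Moreover,
\[
(Y_j-\alpha)_+-(Y_{j-1}-\alpha)_+=\int_0^{\delta_j}\ind\{\xi_u>\alpha\}\,du,
\]
where $\xi_u=Y_{j-1}+u$ if this number is at most $Y_j$, and $\xi_u=-1$ otherwise.
Ladders are nondecreasing, so $\Prob(\xi_u>\alpha_0)\le4q$.

Fix $u$. Take $n$ independent copies $\xi^a$ of $\xi_u$ and independent random signs
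$\tau_a$. By symmetrization,
\[
\E\sup_{\alpha\ge\alpha_0}\Big|\frac1n\sum_a\ind\{\xi^a>\alpha\}-\Prob(\xi_u>\alpha)\Big|
\le\frac2n\,\E\sup_{\alpha\ge\alpha_0}\Big|\sum_a\tau_a\ind\{\xi^a>\alpha\}\Big|.
\]
Given the $\xi^a$, the sums on the right are partial sums of a simple random walk of
length $\#\{a:\xi^a>\alpha_0\}$. Doob's $L^2$ inequality and Jensen's inequality
bound the right side by $\frac4n\sqrt{4qn}=8\sqrt{q/n}$. Integrating over $u$ and
summing over $j$ gives
\[
\E\sup_{\alpha\ge\alpha_0}|\widehat g(\alpha)-g(\alpha)|
\le\sum_j\frac{8\delta_j}{\sqrt{qn_j}}
\le\sum_{i\ge0}\frac{\delta_J}{16(i+1)^2}\le\frac{\delta_J}8 .
\]
The supremum is thus at most $4\delta_J$, except with probability $1/32$. The total
error is at most $6\delta_J\le\delta$, except with probability
$1/32+2^{-13}\le1/16$.

\paragraph{Cost.}
The number of ladders that reach height $j$ is $O(4^i(i+1)^4/q)$. Each makes
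$m_j=O((i+1)\log(e/q))$ evaluations at that height. Each evaluation costs at most
$K(2/\delta_j)^p\le K2^{-ip}(32/\delta)^p$. Drawing $X$ costs no more than this
bound at $j=1$. The total is
\[
O\big(\omega(q)K(32/\delta)^p\big)\sum_{i\ge0}(i+1)^5\,2^{-(p-2)i}.
\]
The sum is at most $120(1-2^{2-p})^{-6}=O(\min\{1,p-2\}^{-6})$. \qed

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Let $g_k=V(\mathsf G^k_1)-V(\mathsf G^k_0)$. By Lemma~\ref{lem:tv},
$V(\mathsf G^0_b)=b+\beta V(\mathsf G^0_b)$, so $g_0=B$. Fix $k\ge1$ and assume that
$g_{k-1}\ge0$.

Regard the gates of levels $k$ and $k-1$ as positions $0$ and $n+1$. For a class $z$
at position $t$, define the excess
\[
e_t(z)=V(z)-\beta^{n+1-t}V(\mathsf G^{k-1}_0).
\]
By Lemma~\ref{lem:tv}, $e_t(z)=\gamma\min_W\E[(1-W)e_{t+1}(X')]$, where
$0\le W\le1$ and $\E W=\sigma$. All excesses are therefore nonnegative. The adversary
removes at most $\sigma$ from any one class. So, for any set $\mathcal Z$ of successor
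classes,
\begin{equation}\label{eq:classwise}
e_t(z)\ge\gamma\sum_{z'\in\mathcal Z}\big(P(z'\mid z)-\sigma\big)e_{t+1}(z').
\end{equation}

We have $e_t(\mathsf J)=\beta^{n+1-t}g_{k-1}$. From $\mathsf S$, a jump has
probability exactly $\sigma$, and the adversary can delete it. Backward induction
gives $e_t(\mathsf S)=0$ and $e_0(\mathsf G^k_0)=0$. Hence $g_k=e_0(\mathsf G^k_1)$.

Put $x_t=e_t(\mathsf A)+e_t(\mathsf I)$, $x_{n+1}=0$ and
$\zeta=\gamma(1-3\sigma)\le\beta$. From $\mathsf A$, a jump has probability
$2\sigma$. For $t<n$, the successors $\mathsf A$ and $\mathsf I$ each have
probability $\frac12-\sigma$ from $\mathsf A$, and $\frac12$ from $\mathsf I$. Adding
the two instances of \eqref{eq:classwise} gives
\[
x_t\ge\gamma\sigma\beta^{n-t}g_{k-1}+\zeta x_{t+1},\qquad\text{so}\qquad
x_1\ge n\gamma\sigma\zeta^{n-1}g_{k-1}.
\]
Since $1-\zeta\le3/B$ and $n-1\le B/6$, we have $\zeta^{n-1}\ge1/2$. Also
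$n\gamma\sigma\ge\rho/6$. One more use of \eqref{eq:classwise} gives
\[
g_k\ge\gamma\big(\tfrac12-\sigma\big)x_1\ge\frac{x_1}8\ge\frac{\rho}{96}\,g_{k-1}.
\]
Induction on $k$ finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

\paragraph{Step 1: reduction to a tree.}
Consider the following \emph{tree experiment}. A call at a known state returns a new
child, whose class is drawn from the class chain and whose name is uniform among the
unused names. A call at an unused name first creates a new root with a uniformly
random class.

In the actual chain, at most $2N+1$ names are ever exposed. Condition on the past,
including the identities of the exposed states. A transition returns an exposed state
with probability at most $(2N+1)/M$, whatever its class. The class of an unused name
is within $(2N+1)/M$ of uniform in total variation. So, for each $b$, the actual
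interaction and the tree experiment can be coupled to agree except with probability
$2N(2N+1)/M\le1/50$.

In the tree experiment, the names and the trees of new roots are independent of $b$
and of the tree of $s_0$. We treat them as internal randomness of the algorithm. We
may generate the tree of $s_0$ in advance, with infinitely many independent children
at every node. The $j$-th call at a node returns its $j$-th child.

A \emph{gadget} of level $k\ge1$ consists of a gate node of level $k$ and its
descendants down to the gates of level $k-1$, which we call its \emph{exits}. Given
everything above them and their own bits, the gadgets of a level are independent.
The law of each depends only on its bit. The only class-dependent observations are
the rewards at level $0$. Thus the algorithm learns only the exit bits of level-$1$
gadgets, and it makes at most $N$ such queries.

\paragraph{Step 2: simulating one gadget.}
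We give a procedure that answers adaptive queries for the exit bits of a gadget with
bit $a$. The answers have exactly the right law. At each query, the procedure reads
$a$ with conditional probability at most $(\lambda-1)\nu$.

The \emph{flag} of a corridor node is $1$ if its class is $\mathsf J$, and $0$
otherwise. The flag of an exit is its bit. The flags have the following law.
\begin{itemize}
\item Nodes at position $1$ have flag $0$. Children of a node with flag $1$ have flag
$1$.
\item Each corridor node with flag $0$ has an independent \emph{hazard}. If $a=0$, the
hazard is $\nu$. If $a=1$, it is $\lambda\nu$ with probability $1/\lambda$ and $0$
otherwise. The flags of the children are independent Bernoulli variables with this
mean.
\end{itemize}

The procedure never draws hazards. It keeps a set $\mathcal K$ of nodes whose flags
are known, initially those at position $1$. This set always contains the corridor
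ancestors of its members. To answer a query, the procedure starts at the lowest
ancestor of the exit that lies in $\mathcal K$. It walks down to the exit, draws each
flag from its conditional law given the known flags, and adds the node to
$\mathcal K$.

The joint law factorizes over the tree. Hence, for a node $u$ with flag $0$, the
posterior law of its hazard depends only on $a$ and on the flags of its children in
$\mathcal K$. Let $\pi_a$ be the posterior mean. It is the conditional probability
that the next child of $u$ has flag $1$. The procedure can compute both $\pi_0$ and
$\pi_1$ without reading $a$, and
\[
\pi_0=\nu,\qquad\pi_1\in[0,\lambda\nu],\qquad
\pi_1=\nu\ \text{ if $u$ has no child in $\mathcal K$}.
\]
It draws a uniform $U\in[0,1]$ and sets the flag to $\ind\{U\le\pi_a\}$. It needs to
read $a$ only if $U$ falls between $\pi_0$ and $\pi_1$. During one walk, only the
starting node can already have a child in $\mathcal K$. So a query causes at most one
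read, with probability at most $|\pi_1-\pi_0|\le(\lambda-1)\nu$.

\paragraph{Step 3: composing the levels.}
Replace every level-$1$ gadget by an independent copy of this procedure. The law of
the interaction is unchanged. Level-$2$ gadgets are now accessed only when a
level-$1$ procedure reads its bit, which is a query for one of their exit bits. So we
may replace them in the same way, and continue up to level $R$.

In the resulting system, let $N_k$ be the total number of queries to level-$k$
procedures, and let $N_{R+1}$ be the number of reads of $b$. Then $N_1\le N$, and
Step 2 gives $\E N_{k+1}\le(\lambda-1)\nu\,\E N_k$. Therefore $b$ is read with
probability at most $N((\lambda-1)\nu)^R$. With shared randomness, the runs for $b=0$
and $b=1$ coincide unless $b$ is read. Adding the two coupling errors from Step 1
proves the lemma. \qed

\section{Proof of Corollary~\ref{cor:tight}}\label{app:cor}

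The upper bounds follow from Theorem~\ref{thm:upper}, since $L\ge\log2$. For small
$\varepsilon_0$, Theorem~\ref{thm:lower} gives
$\log N^\star\gtrsim\log B+\log(1/\varepsilon)$. This settles the case $\kappa=2$.

Now let $\kappa=\log(1/\sigma)/L$, and note that $\log(100/\rho)\le L+4\le7L$. If
$R\ge1$, then $R\gtrsim\log(1/\varepsilon)/L$, so
$\log(4N^\star)\ge R\log(1/\sigma)\gtrsim\kappa\log(1/\varepsilon)$. If $R=0$, then
$\log(1/\varepsilon)\le\log(300/\rho)\le9L$. Since $1/\sigma=\gamma B/\rho$, we also
have $\log(1/\sigma)\le L+\log B$. Hence
\[
\kappa\log(1/\varepsilon)\le\log(1/\varepsilon)+9\log B\lesssim\log N^\star .
\]
Finally, Theorem~\ref{thm:lower} shows that every limit point is at least
$\max\{2,\log(1/\sigma)/(L+4)\}\ge\kappa/(1+4/L)$. \qed

\section{Proof of Theorem~\ref{thm:f}}\label{app:f}

For an $f$-divergence, put $F=f(0)+f(2)$ and $\lambda=2F/f(1/2)$. Convexity gives
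$\lambda\ge4$. For CVaR, put $F=1$ and $\lambda=2$. In both cases let $\nu=\sigma/F$,
and take $\sigma\le1/2$ small enough that $\lambda^2\nu\le1$. The uncertainty set has
two properties.
\begin{enumerate}
\item[(i)] If $P_s(E)=\nu$, then $P_s(\cdot\mid E^c)$ belongs to the set.
\item[(ii)] If $P_s(E)\ge\lambda\nu$, then $Q(E)\ge P_s(E)/2$ for every $Q$ in the set.
\end{enumerate}
For CVaR, (i) is immediate, and (ii) follows from
$Q(E)\ge(P_s(E)-\sigma)/(1-\sigma)$. For an $f$-divergence, the law in (i) has
divergence $\nu f(0)+(1-\nu)f(\frac1{1-\nu})\le\nu F=\sigma$, by convexity. If (ii)
failed, then Jensen's inequality and the monotonicity of $f$ on $[0,1]$ would give a
divergence of at least $P_s(E)f(1/2)\ge2\sigma$.

Use the instances of Section~\ref{sec:hard} with $n=2\lceil1/\sigma\rceil$, and
define $g_k$ as in Appendix~\ref{app:gap}. Now $g_0=1/(1-\gamma)$. If $g_{k-1}\ge0$,
then
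\[
V(\mathsf G^k_b)=\gamma^{n+1}\big(V(\mathsf G^{k-1}_0)+y_b\,g_{k-1}\big),
\]
where $y_b$ is the infimum, over the adversary's choices, of the probability of
exiting with bit $1$. By (i), $y_0=0$.

Consider a state of class $\mathsf A$ or $\mathsf I$ at an odd position. Its successor
has class $\mathsf A$ or $\mathsf J$ with nominal probability at least
$1/\lambda\ge\lambda\nu$. From $\mathsf A$, a jump has nominal probability
$\lambda\nu$. By (ii), under any adversary a jump occurs within two steps with
probability at least $\frac1{2\lambda}\cdot\frac{\lambda\nu}2=\nu/4$. Thus
\[
y_1\ge1-(1-\nu/4)^{n/2}\ge1-e^{-1/(4F)}.
\]
Also $\gamma^{n+1}\ge(1-\sigma)^{2/\sigma+3}\ge1/128$. Hence $g_k\ge a_fg_{k-1}$,
where $a_f=(1-e^{-1/(4F)})/128$.

Take $R=\lfloor\log(1/(3\varepsilon))/\log(1/a_f)\rfloor$, so that
$g_R\ge3\varepsilon/(1-\gamma)$. As in the proof of Theorem~\ref{thm:lower},
Lemma~\ref{lem:info} gives $N\ge\frac14(\lambda\sigma/F)^{-R}$. When $\sigma$ and
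$\varepsilon$ are small enough in terms of $f$, this is at least $\sigma^{-R/4}$, and
$R$ is at least a constant multiple of $\log(1/\varepsilon)$. \qed

\end{document}
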